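# Closest normal matrices: universality up to extra components, and exponentially flat minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noferini and Zhukov proved that, for almost every input, the nearest normal matrix problem in the Frobenius norm has finitely many local minimizers, all nondegenerate. We show how badly these properties can fail for the remaining inputs. Every compact real algebraic set is homeomorphic to a union of some of the connected components of the set of normal matrices nearest to a suitable input. If the algebraic set is defined by $s$ equations in $s$ unknowns, each expressing one sum, product or constant, then an input of order $s^{1/2+o(1)}$ suffices, and the exponent $1/2$ is optimal. We also study the error bound exponent of the problem, which is at most $2$ generically. Its worst value in order $n$ lies between $2^{n^{2-o(1)}}$ and $2^{O(n^2)}$. The lower bound occurs at a global minimizer that is isolated, although not unique. The constructions extend to the nearest real normal matrix problem in even order.

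## 1. Introduction

Recall that $N\in\mathbb C^{n\times n}$ is *normal* when $NN^*=N^*N$, or equivalently when it has an orthonormal basis of eigenvectors. For $A\in\mathbb C^{n\times n}$, let $\mathcal M(A)$ be the set of normal matrices nearest to $A$ in the Frobenius norm. It is a nonempty compact real algebraic set. We measure the suboptimality of a normal matrix $X$ by its *excess*
$$\operatorname{exc}_A(X):=\|A-X\|_F^2-\min_{N\text{ normal}}\|A-N\|_F^2 .$$

The study of $\mathcal M(A)$ goes back to Causey [6], Gabriel [9] and Ruhe [21]; see the surveys [11, 18]. The classical algorithms, and the recent Riemannian methods of Noferini and Zhukov [19] and of Bierly [4], work on the unitary group $U(n)$. They minimize
$$f_A(Q):=\|A-N_A(Q)\|_F^2,\qquad N_A(Q):=Q\operatorname{diag}(Q^*AQ)Q^* .$$
The two formulations are linked by Pythagoras' theorem: whenever $Q^*XQ$ is diagonal,
$$\operatorname{exc}_A(X)=f_A(Q)-\min f_A+\|X-N_A(Q)\|_F^2 .\tag{1.1}$$

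By [19, Theorem 3.4], for $A$ outside a null set, $f_A$ has finitely many local minimizers on the flag manifold $U(n)/U(1)^n$, and its Hessian is positive definite at each of them. For these inputs, a small excess certifies an accurate answer. To make this precise, let $\ell(A)$ be the infimum of the numbers $\ell>0$ such that, for some $\gamma>0$,
$$\operatorname{exc}_A(X)\ge\gamma\operatorname{dist}(X,\mathcal M(A))^{\ell}\quad\text{for all normal $X$ with }\operatorname{dist}(X,\mathcal M(A))\le1 .\tag{1.2}$$
Positive definiteness and (1.1) give $\ell(A)\le2$ for almost every $A$. The exceptional inputs are analyzed completely in [19] for $n=2$, where $\mathcal M(A)$ is a point or a circle. One may therefore hope that a mild weakening of the generic theory holds for all inputs. For example, $\mathcal M(A)$ might always be a union of homogeneous manifolds, or $\ell(A)$ might be bounded by a polynomial in $n$.

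This paper rules out such extensions. We prove that every compact real algebraic set occurs as a union of connected components of some $\mathcal M(A)$. In particular, every closed connected smooth manifold occurs as a component. The construction is nearly as economical as possible: a matrix of order $n$ can encode any system of $n^{2-o(1)}$ elementary equations (Theorem 3.5 and Corollary 3.6). From it we obtain the lower bound in
$$n^2\,2^{-O(\sqrt{\log n})}\ \le\ \log\sup_{A\in\mathbb C^{n\times n}}\ell(A)\ \le\ n^2\log 81$$
for large $n$ (Theorem 3.7). The upper bound follows from a general inequality of Kurdyka and Spodzieja [14], and our examples show that the structure of normal matrices allows almost no improvement on it. Logarithms are in base $2$ throughout.

The examples have three limitations. Our sets $\mathcal M(A)$ have further components besides the prescribed ones. We do not claim that the minimizers have distinct eigenvalues, so "isolated" refers to $\mathcal M(A)$ and not to the flag manifold. Finally, one step uses the implicit function theorem, so the inputs are not given in closed form.

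To our knowledge, neither a universality theorem nor a lower bound on $\ell(A)$ growing with $n$ was previously available for this problem. The statement is modeled on the theorems of Mnëv [17], Kapovich and Millson [13], and Vakil [24]. Encoding equations by configurations of subspaces is a standard idea in that area; see also Reineke [20]. The new difficulty is to realize such configurations by *global* minimizers of the distance to normality. We do so through normal completions, which have been studied for other purposes in [3, 8, 12]. The economical encoding combines ideas of Strassen [22], Behrend [1], Bini [5] and Beneš [2], credited where they are used.

Section 2 relates nearest normal matrices to a completion problem and constructs normal matrices with prescribed blocks. Section 3 contains the main results, and Section 4 transfers them to real matrices. Section 5 draws a consequence for iterative methods, and Section 6 lists open questions.

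## 2. Nearest normal matrix as a completion problem

We write $[X,Y]=XY-YX$ and $\langle X,Y\rangle=\Re\operatorname{tr}(Y^*X)$, and we denote the imaginary unit by $\mathrm i$. All projections are orthogonal, and $P_{\mathcal I}$ is the projection onto the subspace $\mathcal I$.

Our certificate of global optimality is Lemma 2.1. It is a case of the Lagrange multiplier computation behind the $\Delta H$-matrices of Gabriel [9] and the optimality conditions of Ruhe [21], and we claim no novelty for it.

**Lemma 2.1.** *Let $N\in\mathbb C^{n\times n}$ be normal and let $\mathcal I\perp\mathcal J$ be subspaces of $\mathbb C^n$. Set*
$$H=\tfrac12(P_{\mathcal I}-P_{\mathcal J}),\qquad A=N+[H,N],\qquad \mathcal C=\{Y:Y=P_{\mathcal J}YP_{\mathcal I}\}.$$
*Then $\mathcal M(A)$ is the set of normal matrices in $N+\mathcal C$. Moreover, every normal $X$ satisfies $\operatorname{exc}_A(X)\le2\operatorname{dist}(X,N+\mathcal C)^2$.*

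*Proof.* Let $X=N+Y$ be normal. Expanding $\operatorname{tr}(H[X,X^*])=0$ gives $\langle[H,Y],Y\rangle+2\langle[H,N],Y\rangle=0$. Hence, in an orthonormal eigenbasis of $H$ with eigenvalues $h_a\in\{0,\pm\frac12\}$,
$$\|A-X\|_F^2-\|A-N\|_F^2=\|Y\|_F^2-2\langle[H,N],Y\rangle=\sum_{a,b}(1+h_a-h_b)|Y_{ab}|^2 .$$
The weights lie in $[0,2]$. A weight vanishes exactly when the $a$th basis vector is in $\mathcal J$ and the $b$th is in $\mathcal I$. Both claims follow. ∎

**Example 2.2.** Let $N=\frac12\begin{bmatrix}0&1\\1&0\end{bmatrix}$, $\mathcal I=\mathbb Ce_1$ and $\mathcal J=\mathbb Ce_2$. Then $A=\begin{bmatrix}0&1\\0&0\end{bmatrix}$. The normal matrices in $N+\mathcal C$ are obtained by changing the phase of $N_{21}$, which recovers the circle in [19, Subsection 3.1].

### 2.1. Equations for the completions

Suppose that a normal matrix $N$ and matrices $F,G\in\mathbb C^{n\times\mu}$ and $B,E,Z\in\mathbb C^{\mu\times\mu}$ satisfy
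$$F^*F=G^*G=I,\quad G^*F=0,\quad NF=FB+GZ,\quad N^*G=GE^*+FZ^* .\tag{2.1}$$
The normality of $N+G\Delta F^*$ then depends only on $B,E,Z$ and $\Delta$.

**Lemma 2.3.** *Assume (2.1), and let $X=N+G\Delta F^*$, $Z'=Z+\Delta$ and $R=B\Delta^*-\Delta^*E$. Then*
$$[X,X^*]=FRG^*+GR^*F^*+G(Z'Z'^*-ZZ^*)G^*-F(Z'^*Z'-Z^*Z)F^* .\tag{2.2}$$
*In particular, $X$ is normal if and only if $R=0$, $Z'Z'^*=ZZ^*$ and $Z'^*Z'=Z^*Z$.*

*Proof.* Let $Y=G\Delta F^*$. Since $G^*N=EG^*+ZF^*$, we have
$$[N,Y^*]=FRG^*+GZ\Delta^*G^*-F\Delta^*ZF^*,\qquad [Y,Y^*]=G\Delta\Delta^*G^*-F\Delta^*\Delta F^* .$$
Now use $[X,X^*]=[N,Y^*]+[N,Y^*]^*+[Y,Y^*]$. The last claim holds because $[F\ \ G]$ has orthonormal columns. ∎

### 2.2. Normal matrices with prescribed blocks

We want to design $B,E,Z$ first and find $N$ afterwards. Lemma 2.4, the main technical step, shows that this is possible on an open set of data with $E=B^T$ and $Z=Z^T$. The eigenvalues of $N$ will be taken from the spectrum of a real-linear operator, in the sense of [7].

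**Lemma 2.4.** *Let $c_1,\dots,c_\mu\in\mathbb C$ and $w_1,\dots,w_\mu\in\mathbb C\setminus\{0\}$. Suppose that any two of the circles $\Gamma_a=\{z:|z-c_a|=|w_a|\}$ meet in exactly two points, and that no point lies on three of them. Let $B$ and $Z=Z^T$ be sufficiently close to $\operatorname{diag}(c_a)$ and $\operatorname{diag}(w_a)$, respectively. Then (2.1) holds with $E=B^T$, for some diagonal $N$ of order $2\mu^2+\mu$ and some $F,G$.*

*Proof.* Call $(z,v)\in\mathbb C\times\mathbb C^\mu$ an *eigenpair* if
$$B^Tv+Z\bar v-zv=0,\tag{2.3}$$
and call $(vv^*,vv^T)$ its *moment*. It suffices to find $2\mu^2+\mu$ eigenpairs $(z_j,v_j)$ and weights $\alpha_j>0$ with
$$\sum_j\alpha_j(v_jv_j^*,v_jv_j^T)=(I,0).\tag{2.4}$$
Indeed, let $N=\operatorname{diag}(z_j)$, let $F$ have rows $\sqrt{\alpha_j}\,v_j^T$, and let $G=\bar F$. Then (2.4) gives the orthogonality relations in (2.1), and (2.3) gives $NF=FB+GZ$. The last relation in (2.1) is the complex conjugate of this one.

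*Step 1: a linear space containing all moments.* The pairs $(S,T)$ of complex $\mu\times\mu$ matrices with $S=S^*$ and $T=T^T$ form a real vector space of dimension $2\mu^2+\mu$. Consider its subspace
$$\mathcal K(B,Z)=\{(S,T):B^TT+Z\bar S\text{ is symmetric}\}.$$
It contains $(I,0)$ because $Z=Z^T$. It contains every moment because $B^Tvv^T+Z\bar vv^T=zvv^T$.

For the diagonal data $B=\operatorname{diag}(c_a)$, $Z=\operatorname{diag}(w_a)$, its defining equations are
$$(c_a-c_b)T_{ab}+w_a\bar S_{ab}-w_b\bar S_{ba}=0\qquad(a<b).$$
The centers are distinct, so these $\mu(\mu-1)$ real equations are independent. They remain independent for nearby data, and hence $\dim\mathcal K(B,Z)=\mu^2+2\mu$ there.

*Step 2: the diagonal data.* For $z\in\Gamma_a$, choose a unimodular $\zeta_a(z)$ with $z-c_a=w_a\zeta_a(z)^{-2}$. We use eigenpairs of two kinds.

1. For each $a$, take three equally spaced points $z\in\Gamma_a$ lying on no other circle, with $v=\zeta_a(z)e_a$.
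2. For each $a<b$ and each of the two points $z\in\Gamma_a\cap\Gamma_b$, take both vectors $v=\zeta_a(z)e_a\pm\zeta_b(z)e_b$.

There are $3\mu+4\binom\mu2=2\mu^2+\mu$ of them. The moments of the first kind span the $3\mu$-dimensional space of pairs $(S,T)$ of diagonal matrices, and their sum is $3(I,0)$.

At a point of $\Gamma_a\cap\Gamma_b$, the sum of the two moments is diagonal. Their difference is supported in the positions $(a,b)$ and $(b,a)$, with
$$(S_{ab},T_{ab})=2(\zeta_a\bar\zeta_b,\ \zeta_a\zeta_b).$$
The differences at the two points of $\Gamma_a\cap\Gamma_b$ are linearly independent over $\mathbb R$. Otherwise they would agree up to sign, so the products $S_{ab}T_{ab}=4\zeta_a^2$ would agree and the two points would coincide.

Thus the moments span a space of dimension at least $3\mu+2\binom\mu2=\mu^2+2\mu$, which must be $\mathcal K(B,Z)$. Give all the eigenpairs of the second kind the same small positive weight. Their total contribution is diagonal, so it is compensated by a small change of the weights $1/3$ of the first kind. This proves (2.4) with positive weights for the diagonal data.

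*Step 3: the eigenpairs persist.* We show that, at each eigenpair of Step 2, the real derivative of the left side of (2.3) with respect to $(z,v)$ is surjective. Its $a$th component is
$$(c_a-z)\dot v_a+w_a\overline{\dot v_a}-\dot zv_a .$$
If $z\notin\Gamma_a$, then $v_a=0$ and $|c_a-z|\ne|w_a|$, so a suitable $\dot v_a$ gives any value. If $z\in\Gamma_a$, then $v_a=\pm\zeta_a(z)$. Writing $\dot v_a=v_ay_a$, the component becomes
$$(z-c_a)v_a\Big(\bar y_a-y_a-\frac{\dot z}{z-c_a}\Big).$$
There are at most two such indices. If there are two, say $a$ and $b$, then $z-c_a$ and $z-c_b$ are independent over $\mathbb R$, because the circles are not tangent. We can therefore prescribe the real parts of the brackets through $\dot z$, and then their imaginary parts through the $y_a$.

By the implicit function theorem, each eigenpair of Step 2 extends continuously to an eigenpair for all nearby $(B,Z)$. Select $\mu^2+2\mu$ of the original moments that form a basis. After a small perturbation they are still independent, so by Step 1 they form a basis of the perturbed space $\mathcal K(B,Z)$. That space contains $(I,0)$ and the remaining moments. Keep the remaining weights fixed and solve (2.4) for the selected ones. The solution depends continuously on $(B,Z)$, so it stays positive. ∎

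## 3. Some universality results on the set $\mathcal M(A)$

We begin with a family of inputs for which the whole of $\mathcal M(A)$ can be described. Fix a simple graph $\mathcal G$ on $\{1,\dots,m\}$ and subspaces $V_1,\dots,V_m\subseteq\mathbb C^k$. A tuple $P=(P_1,\dots,P_m)$ of projections on $\mathbb C^k$ is *admissible* if $\operatorname{range}P_i\subseteq V_i$ for all $i$.

**Theorem 3.1.** *For every $n\ge(8m^2+2m)k$ there are $A\in\mathbb C^{n\times n}$, an injective affine map $\Xi:(\mathbb C^{k\times k})^m\to\mathbb C^{n\times n}$ and $\gamma>0$ with the following properties.*

1. *$\mathcal M(A)=\{\Xi(P):P\text{ is admissible and }P_iP_j=0\text{ for every edge }ij\}$.*
2. *For every admissible $P$ there is a normal $X$ with*
$$\|X-\Xi(P)\|_F^2+\operatorname{exc}_A(X)\le\gamma\sum_{ij\text{ edge}}\|P_iP_j\|_F .$$

*Proof.* Let $K$ be the adjacency matrix of $\mathcal G$ and let $D=\frac1{10m}\operatorname{diag}(1,\dots,m)$. For small $\varepsilon>0$, put $U=(I+\varepsilon K)^{1/2}$ and
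$$B=\begin{bmatrix}UDU^{-1}&\varepsilon I\\ \varepsilon I&UDU^{-1}+2I\end{bmatrix},\qquad E=B^T,\qquad Z=\begin{bmatrix}I&0\\0&(1+\mathrm i)I\end{bmatrix}.\tag{3.1}$$

At $\varepsilon=0$ these data are diagonal. They give $m$ circles of radius $1$ with distinct centers in $(0,0.1]$, and $m$ circles of radius $\sqrt2$ with distinct centers in $(2,2.1]$. Any two meet in exactly two points, since $\sqrt2-1<1.9$ and $2.1<\sqrt2+1$. Among any three, two have the same radius, and they meet on the vertical line midway between their centers. This line misses the circles of the other radius. A third circle of the same radius would give a different line. Hence no point lies on three circles.

Fix $\varepsilon>0$ so small that Lemma 2.4 applies with $\mu=2m$. It provides $N,F,G$, with $N$ of order $8m^2+2m$. Replace each of $N,F,G,B,E,Z,U,D,K$ by its Kronecker product with $I_k$, keeping the names. Pad $N$ with a zero block, and $F,G$ with zero rows, to reach order $n$. The relations (2.1) still hold.

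Let $\mathcal V=\mathcal V_0\oplus\mathcal V_0$, where $\mathcal V_0=U(V_1\oplus\dots\oplus V_m)$. Define $A$ by Lemma 2.1 with $\mathcal I=F\mathcal V$ and $\mathcal J=G\mathcal V$, so that
$$\mathcal C=\{G\Delta F^*:\Delta=P_{\mathcal V}\Delta P_{\mathcal V}\}.$$
Identify a tuple $P$ with the matrix $P_1\oplus\dots\oplus P_m$, and set
$$\Xi(P)=N-2G(UPU\oplus UPU)F^* .$$
This map is affine and injective. For a tuple of projections, $UPU$ is Hermitian with range $U\operatorname{range}P$. Hence $\Xi(P)\in N+\mathcal C$ if and only if $P$ is admissible.

Let $P$ be a tuple of Hermitian matrices, and put $\Pi=UPU$ and $\Delta=-2(\Pi\oplus\Pi)$. Since $P$ commutes with $D$, we have $B\Delta^*=\Delta^*E$. Since $Z+Z^*=2I$ and $Z$ commutes with $\Delta$, (2.2) becomes
$$[\Xi(P),\Xi(P)^*]=4G(\Theta\oplus\Theta)G^*-4F(\Theta\oplus\Theta)F^*,\tag{3.2}$$
where
$$\Theta=\Pi^2-\Pi=U(P^2-P+\varepsilon PKP)U .$$
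The diagonal blocks of $P^2-P+\varepsilon PKP$ are $P_i^2-P_i$. Its off-diagonal blocks are $\varepsilon P_iP_j$ on edges and zero elsewhere. So $\Xi(P)$ is normal exactly when the $P_i$ are projections and $P_iP_j=0$ on every edge.

By Lemma 2.1, item 1 follows once we show that every normal matrix $N+G\Delta F^*$ equals $\Xi(P)$ for a tuple $P$ of Hermitian matrices. By Lemma 2.3, the matrix $Z'=Z+\Delta$ satisfies $Z'Z'^*=Z'^*Z'=I\oplus2I$. It therefore commutes with $I\oplus2I$, and so $\Delta=\Delta_1\oplus\Delta_2$. The off-diagonal blocks of $B\Delta^*=\Delta^*E$ give $\Delta_1=\Delta_2$; call this matrix $-2\Pi$. The two diagonal blocks of $Z'^*Z'=Z^*Z$ now read
$$2\Pi^*\Pi=\Pi+\Pi^*,\qquad 2\Pi^*\Pi=\Pi+\Pi^*-\mathrm i(\Pi-\Pi^*).$$
Hence $\Pi=\Pi^*$, and we can write $\Pi=UPU$ with $P$ Hermitian. Finally, the diagonal blocks of $B\Delta^*=\Delta^*E$ give $UDPU=UPDU$. Thus $P$ commutes with $D$ and is block diagonal, as required.

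For item 2 we use Henrici's inequality [10]: for every $Y\in\mathbb C^{n\times n}$ there is a normal $X$, obtained from the diagonal of a Schur form, with
$$\|X-Y\|_F^2\le\sqrt{(n^3-n)/12}\ \|[Y,Y^*]\|_F .$$
Apply it to $Y=\Xi(P)$. By (3.2), the right side is at most a constant times $\sum_{ij\text{ edge}}\|P_iP_j\|_F$. Since $Y\in N+\mathcal C$, Lemma 2.1 gives $\operatorname{exc}_A(X)\le2\|X-Y\|_F^2$. ∎

**Example 3.2.** For $k=1$ and $V_i=\mathbb C$, the normal matrices nearest to $A$ correspond bijectively to the independent sets of $\mathcal G$.

### 3.1. Many scalar equations from few matrix operations

An *elementary system of size $s$* is a system $g(x)=0$ of at most $s$ equations in $\sigma\le s$ real unknowns, in which every component of $g$ has one of the forms
$$x_a-\beta\quad(\beta\in\mathbb R),\qquad x_a+x_b-x_c,\qquad x_ax_b-x_c .$$
The indices may coincide. Any real polynomial system becomes elementary if we introduce an unknown for each intermediate result of its evaluation. The new solution set is the graph of a polynomial map over the old one.

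To use Theorem 3.1 economically, we store the unknowns in one matrix of order about $\sqrt s$ and test all the equations with few matrix operations. A *program* of order $d$ and length $q$ is a list $W_0,\dots,W_q$ of complex $d\times d$ matrices in which $W_0=I$ and $W_1$ is the input. Each later $W_c$ is a constant matrix, or $W_a+W_b$, or $W_a^*W_b$, with $a,b<c$. Adjoints, ordinary products and linear combinations of two matrices take $O(1)$ steps.

Fix an integer $t\ge1$, and let $p=2^t$ and $d=(2p)^t$. Index rows and columns by $\{0,\dots,2p-1\}^t$. Call a position $(i,j)$ a *cell* if $i,j\in\{0,\dots,p-1\}^t$. There are $2^{2t^2}$ cells. Let $X\circ Y$ be the matrix with entries $X_{ij}Y_{ij}$ in the cells and zeros elsewhere.

The proof of the next lemma uses the quadratic weights of Strassen's degeneration of matrix multiplication [22]. Behrend's digit vectors [1] keep the exponents small, and the unwanted terms are removed by interpolation, as in [5].

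**Lemma 3.3.** *The following can be computed in $2^{O(t)}$ steps:*

1. *the matrix $X\circ Y$, from $X$ and $Y$;*
2. *any fixed permutation of the entries in the cells, from a matrix supported on the cells.*

*Proof.* Let $e_{ij}$ denote the matrix units. For $\omega\ne0$, define linear maps on $\mathbb C^{2p\times2p}$ by
$$\varphi_\omega(e_{ij})=\omega^{j^2}e_{i,i+j},\qquad\psi_\omega(e_{ij})=\omega^{-j^2-2ij}e_{i+j,j},\qquad\chi_\omega(e_{ij})=\omega^{2ij}e_{ij}$$
for $0\le i,j<p$, and by zero on the other matrix units. With $T=tp^2$, we claim that
$$X\circ Y=\frac1T\sum_{\omega^T=1}\chi_\omega^{\otimes t}\big(\varphi_\omega^{\otimes t}(X)\,\psi_\omega^{\otimes t}(Y)\big).\tag{3.3}$$

Both sides are bilinear and ignore the entries outside the cells. So let $X=e_{ij'}$ and $Y=e_{i'j}$ for cells $(i,j')$ and $(i',j)$. The product in (3.3) vanishes unless $i+j'=i'+j$. In that case put $\delta=j'-j=i'-i$. The summand is $e_{ij}$ times $\omega$ raised to the power
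$$|j+\delta|^2-|j|^2-2(i+\delta)\cdot j+2i\cdot j=|\delta|^2 .$$
Since $0\le|\delta|^2<T$, the average is $e_{ij}$ if $\delta=0$ and zero otherwise. This proves (3.3).

Each tensor power in (3.3) is a composition of $t$ maps acting on one tensor factor. Each of these is a sum of $p^2$ maps that multiply on the left and right by constant matrices. Hence (3.3) takes $O(Ttp^2)=2^{O(t)}$ steps.

For item 2, identify the cells with $\{0,1\}^b$, where $b=2t^2$, through the binary digits of $i$ and $j$. By Beneš's theorem [2], every permutation of $\{0,1\}^b$ is a product of $2b-1$ permutations, each of which leaves all but one of the coordinates unchanged. Such a factor swaps some of the pairs of cells that differ in that coordinate. It therefore acts as
$$X\mapsto M_0\circ X+M_1\circ(SX)\qquad\text{or}\qquad X\mapsto M_0\circ X+M_1\circ(XS),$$
where $M_0,M_1$ are constant $0$–$1$ matrices and $S$ is a permutation matrix. Now apply item 1. ∎

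**Lemma 3.4.** *Let $g(x)=0$ be an elementary system of size $s\ge2$. There are a program of order $d\le\sqrt s\,2^{O(\sqrt{\log s})}$ and length $2^{O(\sqrt{\log s})}$, four of its members $O_1,\dots,O_4$, and a linear map $J:\mathbb R^\sigma\to\mathbb R^{d\times d}$ such that:*

1. *every unknown $x_a$ appears in a fixed position of $J(x)$;*
2. *$O_1=O_2=O_3=0$ if and only if $W_1=J(x)$ for some $x\in\mathbb R^\sigma$;*
3. *if $W_1=J(x)$, then $\|O_4\|_F=\|g(x)\|_2$.*

*The implied constants are absolute.*

*Proof.* Take the least $t\ge1$ with $2^{2t^2}\ge4s$. Then $t=O(\sqrt{\log s})$ and $d=2^{(t-1)^2+3t-1}<8^t\sqrt s$.

Reserve one cell for each unknown, labeled by that unknown. Reserve three further cells for each equation, labeled by its unknowns $x_a,x_b,x_c$ in this order. For an equation $x_a-\beta=0$, label all three by $x_a$. Let $J(x)$ hold the value of the label in each reserved cell, and zero elsewhere.

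Let $M$ be the indicator matrix of the reserved cells. Let $\pi$ permute cyclically each set of cells with the same label, and let $\tau$ be the permutation $(i,j)\mapsto(j,i)$ of the cells. Using Lemma 3.3, compute
$$O_1=W_1-M\circ W_1,\qquad O_2=W_1-\pi(M\circ W_1),\qquad O_3=W_1^*-\tau(M\circ W_1).$$
These vanish together exactly when $W_1$ is supported on the reserved cells, is constant on cells with the same label, and is real. This gives item 2.

Let $Y_1=M\circ W_1$. Obtain $Y_2$ from $Y_1$ by exchanging the first and second cells of every equation, and $Y_3$ by exchanging the first and third. Put
$$O_4=M_0+M_1\circ Y_1+M_2\circ Y_2+M_3\circ Y_3+M_4\circ Y_1\circ Y_2,$$
where the constant matrices $M_0,\dots,M_4$ hold the coefficients of each equation in its first cell and vanish elsewhere. If $W_1=J(x)$, the entries of $O_4$ are the components of $g(x)$ together with zeros. Lemma 3.3 was used a bounded number of times, which gives the bound on the length. ∎

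### 3.2. Arbitrary systems of equations

We can now prove the main theorem. Its first item reproduces the solutions of a system. Its second turns approximate solutions into approximate minimizers.

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. Let $g(x)=0$ be an elementary system of size $s\ge2$, with solution set $V\subseteq\mathbb R^\sigma$, and let*
$$n\ge\sqrt s\;2^{C\sqrt{\log s}} .$$
*Then there are $A\in\mathbb C^{n\times n}$, an open set $\Omega\subseteq\mathbb C^{n\times n}$, a constant $\gamma>0$, and smooth maps $\Phi:\mathbb R^\sigma\to\Omega$ and $\Psi:\Omega\to\mathbb R^\sigma$ with $\Psi(\Phi(x))=x$, such that:*

1. *$\mathcal M(A)\cap\Omega=\Phi(V)$;*
2. *for every $x\in\mathbb R^\sigma$ there is a normal $X$ with $\|X-\Phi(x)\|_F^2+\operatorname{exc}_A(X)\le\gamma\|g(x)\|_2$.*

*Proof.* Take the program of Lemma 3.4, of order $d$ and length $q$, and let $h=(q+1)d$. Write $\xi\in\mathbb C^{h\times d}$ as a column of $d\times d$ blocks $W_0,\dots,W_q$. When $W_0=I$, each step of the program is equivalent to the vanishing of one of
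$$W_0^*W_c-W_0^*MW_0,\qquad W_0^*(W_c-W_a-W_b),\qquad W_0^*W_c-W_a^*W_b,$$
where $M$ is a constant matrix. Each of $O_1,\dots,O_4$ has the form $W_0^*W_c$. These $r=q+3$ expressions can be written as $\xi^*R_j\xi$, with constant matrices $R_1,\dots,R_r\in\mathbb C^{h\times h}$. We list $O_4$ last.

Let $\xi(x)$ be obtained by running the program on $J(x)$. By Lemma 3.4, a matrix $\xi$ with $W_0=I$ satisfies $\xi^*R_j\xi=0$ for all $j$ if and only if $\xi=\xi(x)$ for some $x\in V$. Moreover, for all $x\in\mathbb R^\sigma$,
$$\xi(x)^*R_j\xi(x)=0\quad(j<r),\qquad\|\xi(x)^*R_r\xi(x)\|_F=\|g(x)\|_2 .\tag{3.4}$$

We next express these equations as orthogonality relations. Let $\mathcal G$ have the vertices $\star,0,1,\dots,r$. Join $\star$ to all other vertices, and join $0$ to $1,\dots,r$. Put $T_0=I$ and $T_j=R_j-I$ for $j\ge1$. In $\mathbb C^h\oplus\mathbb C^h$ take the subspaces
$$V_\star=\mathbb C^h\oplus0,\qquad V_j=\{(v,T_jv):v\in\mathbb C^h\}\quad(0\le j\le r).$$
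Let $A$ and $\Xi$ be given by Theorem 3.1 with $m=r+2$ and $k=2h$. The required order is $O(q^3d)$, which is at most $n$ for a suitable $C$.

For a $d$-dimensional subspace $\Lambda\subseteq\mathbb C^h$, define an admissible tuple $P(\Lambda)$ by
$$\operatorname{range}P_\star=\Lambda^\perp\oplus0,\qquad\operatorname{range}P_j=\{(v,T_jv):v\in\Lambda\}.$$
It has ranks $(h-d,d,\dots,d)$ and satisfies $P_\star P_j=0$ for all $j$. Conversely, every admissible tuple with these two properties has this form. Indeed, $P_\star$ determines $\Lambda$, the range of $P_j$ must lie in $\{(v,T_jv):v\in\Lambda\}$, and the dimensions agree.

If the columns of $\xi$ are a basis of $\Lambda$, put $\eta_j=\begin{bmatrix}\xi\\T_j\xi\end{bmatrix}$. Then $P_j=\eta_j(\eta_j^*\eta_j)^{-1}\eta_j^*$. For $j\ge1$ we have $\eta_0^*\eta_j=\xi^*R_j\xi$, and so
$$P_0P_j=\eta_0(\eta_0^*\eta_0)^{-1}\,(\xi^*R_j\xi)\,(\eta_j^*\eta_j)^{-1}\eta_j^* .\tag{3.5}$$
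In particular, $P_0P_j=0$ if and only if $\xi^*R_j\xi=0$. The leading $d\times d$ block of $P_0$ and the block immediately below it are
$$\tfrac12W_0(\xi^*\xi)^{-1}W_0^*\qquad\text{and}\qquad\tfrac12W_1(\xi^*\xi)^{-1}W_0^* .\tag{3.6}$$

Define $\Phi(x)=\Xi(P(\operatorname{range}\xi(x)))$. This map is smooth, because $\xi(x)$ is polynomial in $x$ and has full column rank. Choose an affine left inverse $X\mapsto(\hat P_i(X))_i$ of $\Xi$. Let $\Omega$ be the open set of matrices $X$ such that:

- the traces of the $\hat P_i(X)$ differ by less than $1$ from $h-d,d,\dots,d$, respectively;
- the leading $d\times d$ block $S_0(X)$ of $\hat P_0(X)$ is invertible.

Let $S_1(X)$ be the $d\times d$ block below $S_0(X)$. Let $\Psi(X)$ collect the real parts of the entries of $S_1(X)S_0(X)^{-1}$ in the positions from item 1 of Lemma 3.4. By (3.6), $\Phi(x)\in\Omega$ and $\Psi(\Phi(x))=x$.

By Theorem 3.1, (3.5) and (3.6), the set $\mathcal M(A)\cap\Omega$ consists of the matrices $\Xi(P(\operatorname{range}\xi))$ for which $W_0$ is invertible and all $\xi^*R_j\xi$ vanish. A change of basis makes $W_0=I$, and item 1 follows.

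For $\xi=\xi(x)$ we have $\eta_j^*\eta_j\succeq I$, so $\|\eta_j(\eta_j^*\eta_j)^{-1}\|_2\le1$. By (3.4) and (3.5), the sum of $\|P_iP_j\|_F$ over the edges is at most $\|g(x)\|_2$. Item 2 now follows from item 2 of Theorem 3.1. ∎

**Corollary 3.6.**

1. *Every compact real algebraic set is homeomorphic to a union of connected components of $\mathcal M(A)$ for some $A$. If it is the solution set of an elementary system of size $s$, order $s^{1/2+o(1)}$ suffices.*
2. *For every $s$ there is an elementary system of size $s$, with compact solution set, for which any such $A$ has order greater than $\sqrt s/2$.*
3. *Every closed connected smooth manifold is diffeomorphic to a connected component of $\mathcal M(A)$ for some $A$.*

*Proof.* Pass to an elementary system and apply Theorem 3.5. The map $\Phi$ is a smooth embedding because it has a smooth left inverse. The set $\Phi(V)$ is compact and relatively open in $\mathcal M(A)$, so it is a union of connected components. This proves item 1.

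For item 2, the equations $x_ax_a-x_a=0$ define $\{0,1\}^s$. By Milnor's theorem [16], a subset of $\mathbb R^\nu$ defined by equations of degree at most $2$ has at most $2\cdot3^{\nu-1}$ connected components. The set $\mathcal M(A)$ is defined by $[X,X^*]=0$ and $\operatorname{exc}_A(X)=0$, with $\nu=2n^2$. Hence $2^s<9^{n^2}$, which forces $n>\sqrt s/2$.

Item 3 follows from the proof of item 1 and the Nash–Tognoli theorem [23], by which every closed smooth manifold is diffeomorphic to a nonsingular real algebraic set. ∎

### 3.3. The worst error bound exponent

We now turn from finiteness to nondegeneracy. Below, $u\asymp t$ means that $u/t$ stays between two positive constants as $t\to0^+$. The constants in estimates as $t\to0^+$ may depend on $A$.

**Theorem 3.7.** *There is an absolute constant $C'$ such that, for all sufficiently large $n$, there are $A\in\mathbb C^{n\times n}$, an isolated point $N_*$ of $\mathcal M(A)$, an integer $L$, and normal matrices $X_t$ with*
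$$\|X_t-N_*\|_F\asymp t,\qquad\operatorname{exc}_A(X_t)=O(t^L),\qquad\log L\ge n^2\,2^{-C'\sqrt{\log n}} .$$
*In particular, $\ell(A)\ge L$. On the other hand, $\ell(A)\le81^{n^2}$ for every $n$ and every $A\in\mathbb C^{n\times n}$.*

*Proof.* Let $s=\lfloor n^2\,2^{-2C\sqrt{2\log n}}\rfloor$, with $C$ from Theorem 3.5. Since $s\le n^2$, we have $\sqrt s\,2^{C\sqrt{\log s}}\le n$. For large $n$, the number $L=2^{s-1}$ exceeds $3$ and satisfies the stated bound with a suitable $C'$.

Apply Theorem 3.5 to the classical repeated squaring system
$$x_j^2-x_{j+1}=0\quad(1\le j<s),\qquad x_s=0 .$$
Its only solution is $0$, so $N_*=\Phi(0)$ is isolated in $\mathcal M(A)$. The curve $x(t)=(t,t^2,t^4,\dots,t^L)$ satisfies $\|g(x(t))\|_2=t^L$. Hence there are normal matrices $X_t$ with
$$\|X_t-\Phi(x(t))\|_F^2+\operatorname{exc}_A(X_t)\le\gamma t^L .$$
Both $\Phi$ and its left inverse $\Psi$ are locally Lipschitz, so $\|\Phi(x(t))-N_*\|_F\asymp t$. Since $L>2$, also $\|X_t-N_*\|_F\asymp t$. For small $t$ this is the distance from $X_t$ to $\mathcal M(A)$, because $N_*$ is isolated. Thus (1.2) fails for every $\ell<L$.

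For the upper bound we use a theorem of Kurdyka and Spodzieja [14], also stated as inequality (KS₂) in [15]. If $\mathcal F:\mathbb R^\nu\to\mathbb R^{\nu'}$ is a polynomial map of degree $\delta$ that has a zero, then for some $\gamma>0$ and all $y$,
$$\|\mathcal F(y)\|_2\ge\gamma\left(\frac{\operatorname{dist}(y,\mathcal F^{-1}(0))}{1+\|y\|_2^2}\right)^{\delta(6\delta-3)^{\nu-1}} .$$
Take $\mathcal F(X)=([X,X^*],\operatorname{exc}_A(X))$, with $\delta=2$ and $\nu=2n^2$. Its zero set is the compact set $\mathcal M(A)$, and its norm at a normal $X$ is $\operatorname{exc}_A(X)$. Hence $\ell(A)\le2\cdot9^{2n^2-1}\le81^{n^2}$. ∎

## 4. The real case

For a real matrix $A'$, let $\mathcal M_{\mathbb R}(A')$ be the set of real normal matrices nearest to it. This variant is treated in [19, Section 4]. Consider the usual real representation
$$\rho(X)=\begin{bmatrix}\Re X&-\Im X\\ \Im X&\Re X\end{bmatrix}.$$
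It preserves sums, products and adjoints, and $\|\rho(X)\|_F^2=2\|X\|_F^2$. Passing from $A$ to $\rho(A)$ could create new minimizers that are not complex-linear. A shift prevents this.

**Proposition 4.1.** *Let $A$ be the matrix constructed in Theorem 3.1, and let $A'=\rho(A+\mathrm iI)$. Then*
$$\mathcal M_{\mathbb R}(A')=\{\rho(X+\mathrm iI):X\in\mathcal M(A)\}.$$
*For every normal $X$, the excess of $\rho(X+\mathrm iI)$ in the real problem is $2\operatorname{exc}_A(X)$.*

*Proof.* Let $N'=\rho(N+\mathrm iI)$, so that $A'=N'+[\rho(H),N']$. Apply Lemma 2.1 with the projections $\rho(P_{\mathcal I})$ and $\rho(P_{\mathcal J})$. It shows that $N'\in\mathcal M_{\mathbb R}(A')$, which gives the claim on the excess. It also shows that every member of $\mathcal M_{\mathbb R}(A')$ has the form $N'+\rho(G)\Delta\rho(F)^T$ with $\Delta$ real. It remains to prove that $\Delta$ lies in the image of $\rho$, that is, commutes with $\rho(\mathrm iI)$.

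The relations (2.1) hold for $N',\rho(F),\rho(G)$ with the blocks $\rho(B+\mathrm iI)$, $\rho(E+\mathrm iI)$ and $\rho(Z)$. By Lemma 2.3,
$$\rho(B+\mathrm iI)\Delta^T=\Delta^T\rho(E+\mathrm iI).\tag{4.1}$$
By (3.1), $B$ is similar to a real symmetric matrix through $U\oplus U$. So $B$ and $E=B^T$ are diagonalizable with the same real spectrum. Lagrange interpolation gives a real polynomial $u$ with $u(\lambda\pm\mathrm i)=\pm\mathrm i$ for every eigenvalue $\lambda$. Then $u(B+\mathrm iI)=u(E+\mathrm iI)=\mathrm iI$, and (4.1) implies $\rho(\mathrm iI)\Delta^T=\Delta^T\rho(\mathrm iI)$. Transposing completes the proof. ∎

The inputs of Theorem 3.5 come from Theorem 3.1, and $X\mapsto\rho(X+\mathrm iI)$ multiplies all distances by $\sqrt2$. We obtain the following.

**Corollary 4.2.** *Items 1 and 3 of Corollary 3.6 and the lower bound in Theorem 3.7 hold for the nearest real normal matrix problem, with real inputs of twice the order.*

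## 5. Algorithmic aspects

Theorem 3.7 limits the guarantees that can be given, for all inputs, for methods that minimize $f_A$. We measure the error of an iterate $Q\in U(n)$ by
$$\operatorname{err}(Q)=\operatorname{dist}(N_A(Q),\mathcal M(A)).$$

**Corollary 5.1.** *Let $A$ and $L$ be as in the first part of Theorem 3.7. There are $Q_t\in U(n)$ such that*
$$\operatorname{err}(Q_t)\asymp t,\qquad f_A(Q_t)-\min f_A=O(t^L),\qquad\|\operatorname{grad}f_A(Q_t)\|_F=O(t^{L/2}).$$
*Moreover, fix $\theta>0$ and consider any sequence in $U(n)$ that starts at $Q^{(0)}=Q_t$ and satisfies*
$$f_A(Q^{(j)})-f_A(Q^{(j+1)})\ge\theta\,\|Q^{(j+1)}-Q^{(j)}\|_F^3 .\tag{5.1}$$
*For small $t$, it needs at least $c\,t^{-(L-3)/2}$ steps to halve the error, where $c>0$ depends only on $A$ and $\theta$.*

*Proof.* Let $Q_t$ diagonalize $X_t$. By (1.1), $f_A(Q_t)-\min f_A=O(t^L)$ and $\|N_A(Q_t)-X_t\|_F=O(t^{L/2})$. The latter gives $\operatorname{err}(Q_t)\asymp t$.

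Let $\kappa>0$ bound the norm of the Riemannian Hessian of $f_A$ on $U(n)$. A geodesic step along $-\kappa^{-1}\operatorname{grad}f_A$ shows that $\|\operatorname{grad}f_A\|_F^2\le2\kappa(f_A-\min f_A)$. This gives the estimate on the gradient.

Suppose that the error is halved after $j_0$ steps, of lengths $\delta_j=\|Q^{(j+1)}-Q^{(j)}\|_F$. The function $\operatorname{err}$ is Lipschitz, so $\sum_{j<j_0}\delta_j\ge c_0t$ for some $c_0>0$. By Hölder's inequality and (5.1),
$$(c_0t)^3\le j_0^2\sum_{j<j_0}\delta_j^3\le\frac{j_0^2}{\theta}\big(f_A(Q_t)-\min f_A\big)=O(j_0^2t^L).$$
The bound on $j_0$ follows. ∎

**Remark 5.2.** Condition (5.1) holds for Riemannian gradient descent with the Armijo rule and bounded step sizes. There the decrease is at least a constant times the squared step length, and $U(n)$ is bounded. We do not claim (5.1) for the trust-region method of [19]. The first part of Corollary 5.1 concerns every method that stops on a small gradient. For these inputs, a small tolerance $\epsilon$ is met at points whose error is of order $\epsilon^{2/L}$, with $L=2^{n^{2-o(1)}}$.

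## 6. Conclusions

The finiteness and nondegeneracy proved in [19] for generic inputs fail, on the exceptional set, almost as badly as general bounds for quadratic equations permit. Components of $\mathcal M(A)$ realize all compact real algebraic sets, with the optimal exponent in the order of $A$. The worst error bound exponent lies between $2^{n^{2-o(1)}}$ and $2^{O(n^2)}$.

We leave three questions open. Can the extra components be removed, so that every nonempty compact real algebraic set is the whole of some $\mathcal M(A)$? Can the minimizer in Theorem 3.7 be chosen with distinct eigenvalues? Is the worst exponent $2^{\Theta(n^2)}$?
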